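# On Newton's Method in Fixed Dimension and Policy Iteration with Several Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration is a form of Newton's method. In one dimension this view yields polynomial bounds, and Madani used it to treat Markov decision processes (MDPs) in which every cycle passes through a single "bottleneck" state. We ask how the number of Newton steps grows with the length of the numbers when the dimension is any fixed $k$.

The growth is polynomial, and the exponent is exactly $k$. Consider MDPs that terminate under every policy and have $n$ states, numbers of size at most $W$, and $k$ states that meet all cycles. Policy iteration with its improvement step performed in topological order takes $O((n\log W)^k)$ iterations, whatever the number of actions. It can take $\Omega(n^k)$ iterations with two actions per state and $W$ polynomial in $n$. On MDPs with $k$ states in all, Howard's classic policy iteration takes $O(\log^k W)$ iterations. It can take $\Omega((\log W/\log\log W)^k)$ when the stopping probability depends on the action. The analysis fails for two players: the Hoffman–Karp algorithm can take $2^{\Omega(\sqrt n)}$ iterations on games with one bottleneck and $O(\sqrt n)$-bit numbers.

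**Keywords:** Markov decision processes, policy iteration, Newton's method, feedback vertex sets, stochastic games

## 1 Introduction

In a Markov decision process a controller chooses an action in each state, collects a reward, and moves at random to another state. The task is to find a policy of maximum expected total reward [Ber95]. This is a linear program, and strongly polynomial algorithms for linear programming have recently appeared [LP26]. In practice the usual method is Howard's policy iteration (PI) [How60], and our concern is the speed of that method.

In general PI is exponential [Fea10; HDJ12], and it is not polynomial even on deterministic MDPs [ZY26]. The general upper bounds depend on the number $m$ of actions or on the horizon $1/(1-\beta)$, where $\beta$ is the discount factor. Counting arguments improve slightly on the number of policies [MS99]. Contraction shows that $O(\frac{1}{1-\beta}\log\frac1\epsilon)$ iterations reduce the error by a factor $\epsilon$. Action elimination gives $O(\frac{m}{1-\beta}\log\frac1{1-\beta})$ iterations in all [Ye11; HMZ13; Sch16].

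A bound of another kind comes from viewing PI as Newton's method [PB79]. With one state, an inequality of Radzik [Rad92] bounds the number of iterations by a multiple of the bit length, however many actions there are. Madani [Mad02] saw that the actions may then be the exponentially many policies of an acyclic graph. He deduced that PI is polynomial when all cycles pass through one bottleneck vertex. This holds for classic PI and for a faster variant that updates the vertices in topological order, which we call *ordered* PI. He reported that a measure of progress for two or more bottlenecks was missing, and he suggested a similar analysis for the algorithm of Hoffman and Karp [HK66] for games.

This paper asks what each further dimension costs. The answer is one further factor of the bit length. Let $n$ be the number of vertices and let $W$ bound the numbers in the input. With $k$ bottlenecks, ordered PI takes $O((n\log W)^k)$ iterations. On $k$-state MDPs, and on MDPs whose transitions are mixtures of $k$ fixed distributions, ordered PI is classic PI. There we obtain bounds that are independent of $m$ and polylogarithmic in the horizon. We know of no earlier bound of this kind for general fixed $k$. We then show that the exponent $k$ cannot be lowered, in $n$ or in $\log W$. Our upper bound does not cover classic PI on arbitrary graphs with $k\ge2$ bottlenecks.

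For games the outcome is different. Games with boundedly many bottlenecks can be solved in polynomial time by other methods [ACS14], and Hoffman–Karp is exponential on general graphs [Fri11]. We show that it takes $2^{\Omega(\sqrt n)}$ iterations already with one bottleneck, in both its classic and its ordered form.

Our main tool is a version of Radzik's inequality that relates any two iterations, consecutive or not. We apply it to iterations whose policies visit the bottlenecks in nearly the same proportions. Sorting policies by the sizes of their visit counts is an idea that Post and Ye [PY15] used for the simplex method on deterministic MDPs.

Section 2 defines the algorithms, and Section 3 analyzes Newton's method in $k$ dimensions. Section 4 derives the upper bounds and gives the two lower bound constructions.

## 2 Preliminaries

An MDP has $n$ vertices (states), each with a finite nonempty set of edges (actions). An edge $e$ pays a reward $r_e$ and moves to vertex $v$ with probability $Pr(e,v)$. With the remaining probability the process stops. A discount factor $\beta$ is the case in which every edge stops with probability $1-\beta$.

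A *policy* selects one edge at each vertex. We assume throughout that the MDP is *terminating*: under every policy and from every vertex, it stops with probability one. The *value* of a vertex under a policy is its expected total reward. Some policy attains the optimal value $x_v^*$ at all vertices at once [Ber95].

For rational data, $W\ge2$ denotes a number such that the reward and probabilities of each edge have a common denominator at most $W$, with numerators at most $W$ in magnitude. Logarithms are to base 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$.

### 2.1 Bottlenecks

Draw an arc from $u$ to $v$ if some edge of $u$ reaches $v$ with positive probability. A set $B=\{b_1,\dots,b_k\}$, with $k\geq 1$, is a set of *bottlenecks* if it meets every cycle, including every loop. The other vertices can then be ordered so that their arcs lead only to earlier vertices or to $B$. The case $k=1$ is the almost acyclic graph, or *adag*, of [Mad02].

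### 2.2 Classic and Ordered Policy Iteration

Classic PI computes the values $y_v$ of the current policy, and then gives every vertex an edge maximizing $r_e+\sum_vPr(e,v)y_v$. Ordered PI, shown in Fig. 1, lets each improvement outside $B$ be seen by the vertices that come after it. In both algorithms a vertex keeps its edge if that edge is among the best. Other ties are broken arbitrarily.

```
1. Start from any policy.
2. Evaluate it. For b in B, let y[b] be the value of b.
3. For each u outside B, in order:
     give u an edge maximizing r(e) + sum of Pr(e,v) y[v],
     and let y[u] be this maximum.
4. Give each b in B an edge maximizing the same expression,
     leaving y[b] unchanged.
5. If the policy has changed, go to 2.
```
Figure 1: Ordered policy iteration.

The two algorithms coincide if every vertex with more than one edge has arcs only into $B$. In particular they coincide when all vertices are bottlenecks.

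## 3 Newton's Method in $k$ Dimensions

Fix a policy $P$ and a vector $x\in\mathbb R^k$. Start at $b_i$ and follow $P$ until the process stops or returns to $B$. If it returns at $b_j$, add a final reward $x_j$. Call the expected total $f_P(x)_i$. Then
$$f_P(x)=r_P+M_Px,$$
where $M_P$ is the matrix of return probabilities. The vector $x_P$ of values of the bottlenecks is the fixed point of $f_P$.

By induction along the order, the number $y_u$ in step 3 is the largest expected total that any policy can collect from $u$ up to its arrival in $B$, final reward included. The chosen edges attain it. So if the current values on $B$ are $x$, the next policy $P'$ satisfies
$$f_{P'}(x)\ge f_P(x)\quad\text{for every policy }P. \tag{1}$$
Ordered PI is therefore Newton's method for the convex system $\max_Pf_P(x)-x=0$.

The entries of $(I-M_P)^{-1}=\sum_{j\ge0}M_P^j$ are expected numbers of visits. Let $d_P$ be the vector of its column sums, the *flux* of $P$. Its entries are at least 1. Let $H$ be an upper bound on them over all policies. From $(I-M_P)(x_P-x)=f_P(x)-x$ we get
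$$\sum_i(x_P-x)_i=d_P\cdot(f_P(x)-x). \tag{2}$$

Let $P_0,P_1,\dots$ be the policies of a run. Write
$$x^{(t)}=x_{P_t},\qquad g^{(t)}=f_{P_{t+1}}(x^{(t)})-x^{(t)},\qquad d^{(t)}=d_{P_{t+1}}.$$
The *gain* $g^{(t)}$ is nonnegative, by (1) with $P=P_t$. Hence $x^{(t+1)}\ge x^{(t)}$. By (2), iteration $t$ raises the sum of the bottleneck values by $\Delta_t=d^{(t)}\cdot g^{(t)}$.

**Lemma 3.1** *For all $t<s$,*
$$d^{(t)}\cdot g^{(t)}+d^{(s)}\cdot g^{(s)}\le d^{(s)}\cdot g^{(t)}.$$

*Proof.* The left side is $\Delta_t+\Delta_s$, which is at most $\sum_i(x^{(s+1)}-x^{(t)})_i$. By (2) this sum equals $d^{(s)}\cdot(f_{P_{s+1}}(x^{(t)})-x^{(t)})$. By (1) it is at most $d^{(s)}\cdot g^{(t)}$. ∎

For $k=1$, dividing by the right side gives Radzik's inequality. For larger $k$ the terms do not cancel unless the two fluxes are nearly parallel, so we group the iterations by the direction of the flux.

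Let $\lambda_t=d^{(t)}_1$. Round each entry of $d^{(t)}/\lambda_t$ down to an integer power of $3/2$, and call the resulting vector $w$ the *type* of iteration $t$. Thus
$$\lambda_tw\le d^{(t)}\le\tfrac32\lambda_tw. \tag{3}$$
The first entry of $d^{(t)}/\lambda_t$ is 1 and the others lie in $[1/H,H]$. The number of types is therefore at most
$$(2+2\log_{3/2}H)^{k-1}\le(2+4\log H)^{k-1}.$$
Our measure of progress is $\psi_t=(w\cdot g^{(t)})/\lambda_t$.

**Lemma 3.2** *If iterations $t<s$ have the same type and $g^{(t)}\ne0$, then $\psi_s\le\frac9{16}\psi_t$.*

*Proof.* Put $\gamma_t=w\cdot g^{(t)}$ and $\gamma_s=w\cdot g^{(s)}$. Lemma 3.1 and (3) give $\lambda_t\gamma_t+\lambda_s\gamma_s\le\frac32\lambda_s\gamma_t$, that is,
$$\frac{\lambda_t}{\lambda_s}+\frac{\gamma_s}{\gamma_t}\le\frac32.$$
The product of the two nonnegative terms is $\psi_s/\psi_t$, and it is at most $(3/4)^2$. ∎

Let $E_t=\sum_i(x^*_{b_i}-x_i^{(t)})$ be the error on the bottlenecks. It is nonincreasing in $t$.

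**Theorem 3.3** *For $0<\epsilon<1$, ordered PI reaches $E_t\le\epsilon E_0$ within*
$$(2+4\log H)^{k-1}\,\bigl(2+4\log H+2\log(1/\epsilon)\bigr)$$
*iterations. Under $P_{t+1}$, every vertex has value within $E_t$ of optimal.*

*Proof.* Apply (1) and (2) to an optimal policy. This gives $E_t\le H\sum_ig_i^{(t)}\le H\Delta_t$. By (3), $\psi_t$ lies between $\frac23\Delta_t/\lambda_t^2$ and $\Delta_t/\lambda_t^2$. So whenever $E_t>\epsilon E_0$, the gain is nonzero and
$$\frac{2\epsilon E_0}{3H^3}<\psi_t\le E_0.$$
By Lemma 3.2, the number of such iterations of any one type is at most
$$1+\log_{16/9}\frac{3H^3}{2\epsilon}\le2+4\log H+2\log(1/\epsilon).$$
Multiplying by the number of types proves the first claim.

The second claim is clear on $B$. A vertex $u\notin B$ has value at least $y_u$ under $P_{t+1}$, since $x^{(t+1)}\ge x^{(t)}$. Following an optimal policy from $u$ up to $B$ shows that $y_u\ge x_u^*-E_t$. ∎

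## 4 Bounds on Policy Improvement

### 4.1 MDP Graphs with $k$ Bottlenecks

To reach an optimal policy, it remains to bound the flux and the smallest positive error. Put $U=n(2W)^n$.

Let $\Pi$ be the transition matrix of a policy. Multiplying each row of $I-\Pi$ by its denominator gives a nonsingular integer matrix whose rows have $\ell_1$-norm at most $2W$. Its determinant is at most $(2W)^n$ in magnitude, and its cofactors are at most $(2W)^{n-1}$. By Cramer's rule, the entries of $(I-\Pi)^{-1}$ are at most $(2W)^n$. Likewise the values of the policy are at most $U$ in magnitude and have a common denominator at most $U$.

The matrix $(I-M_P)^{-1}$ is the $B\times B$ submatrix of $(I-\Pi)^{-1}$, so we may take $H=U$. Also $E_0\le2nU\le U^2$, and a positive $E_t$ is at least $U^{-2}$. Theorem 3.3 with $\epsilon=U^{-5}$ now gives $E_t=0$ within $(16\log U)^k$ iterations. The next policy is optimal, and the iteration after that changes nothing. Since $\log U\le3n\log W$, we have proved:

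**Theorem 4.1** *On a terminating MDP with $k$ bottlenecks, ordered PI ends within $(48\,n\log W)^k+2$ iterations.*

**Corollary 4.2** *The following bounds hold for classic PI, for any number of edges.*

*(a) On a terminating MDP with $k$ vertices, it ends within $(48\,k\log W)^k+2$ iterations.*

*(b) Suppose that the discount factor is $\beta<1$ and that, before discounting, every transition distribution is a mixture of $k$ fixed distributions. Put $H=k/(1-\beta)$. Then, for any number of vertices, the largest error falls to at most $\epsilon$ times its initial size within*
$$1+(2+4\log H)^{k-1}\bigl(2+4\log H+2\log(k/\epsilon)\bigr)$$
*iterations.*

*Proof.* For (a), let every vertex be a bottleneck.

For (b), insert a vertex $b_i$ for the $i$th distribution. It has a single edge, with reward zero and that distribution. Send each old edge to $b_i$ with probability $\beta$ times its $i$th mixing weight. The values of the old vertices are unchanged, the new vertices are bottlenecks, and ordered PI makes the choices of classic PI. The rows of $M_P$ sum to $\beta$, so $H$ bounds the flux. Finally, $E_0$ is at most $k$ times the largest initial error. Apply Theorem 3.3 with $\epsilon/k$. ∎

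### 4.2 A Lower Bound of Degree $k$

We now build a counter with $k$ digits, each ranging over $0,\dots,M$. Every bottleneck holds one digit. The gain offered by a higher digit is scaled down sharply, so a bottleneck advances only when almost no other gain is available to it. This way of holding a vertex back comes from [Fri11; Fea10].

Here the competing gain is the error of Newton's method on a parabola, which is the square of the previous step. While no digit moves, this error is squared repeatedly, and it releases the digits one at a time.

**Scales.** Let $\varepsilon=1/(512kM)$, $e_\ell=\varepsilon^{2^\ell}$ and $\tau_\ell=(\varepsilon/8)^{2^\ell}$. A number has *level* $\ell$ if it lies in the interval
$$[\,4\tau_\ell,\ (8\varepsilon)^{2^\ell}/4\,].$$
Direct calculation gives three facts.

- (L1) Every number in $[e_\ell,2e_\ell]$ has level $\ell$.
- (L2) If $\delta$ has level $\ell$, every number in $[\delta^2/4,4\delta^2]$ has level $\ell+1$.
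- (L3) A number of level greater than $\ell$ is at most $\tau_\ell/(4kM)$. So it is smaller than every number of level $\ell$ by a factor of at least $16kM$.

For $i=1,\dots,k$ put
$$s_i=k\,e_{2i},\qquad\theta_i=3k+1-i,\qquad\rho_i=\tau_{\theta_i}/s_i.$$
Since $\theta_i>2i$, we have $\rho_i<1/2$.

Let $h=2^{-N}/8$, with $N$ the least integer for which $h\le\tau_{3k}$. Write $T_p(\phi)=\phi^2-(\phi-p)^2$ for the tangent to the parabola at $p$. Let $Q$ be the maximum of the $T_p$ over the multiples $p$ of $h$ in $[0,1/8]$.

**The return maps.** We first state what we need from the MDP, and construct it afterwards. There is a finite family of lines, containing the zero line, whose slopes lie in $[0,1/4]$ and whose upper envelope on $[0,1/8]$ is $Q$. A policy gives each $b_i$ a digit $a_i\in\{0,\dots,M\}$ and a line $q_i$ from the family, and
$$f_P(x)_i-x_i=\rho_i^{a_i}\bigl(a_is_i+q_i(\phi)-x_i\bigr),\qquad\phi=\frac1k\sum_jx_j. \tag{4}$$
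For each $i$, every pair of a digit and a line occurs. The initial policy has all digits and all lines zero, so its values on $B$ are zero.

**One iteration.** The values of a policy satisfy $x_i=a_is_i+q_i(\phi)$. Along the run $\phi\ge0$. Since $q_i(0)\le0$, we have $q_i(\phi)\le\phi/4$, and hence
$$\phi\le\tfrac43\sum_ia_ie_{2i}<\tfrac18. \tag{5}$$

Call $J_i=Q(\phi)-q_i(\phi)\geq 0$ the *residual* of $b_i$. By (1) and (4), the new line $q_i'$ touches $Q$ at $\phi$, and the new digit $a_i'$ maximizes
$$\rho_i^{a}\bigl(J_i+(a-a_i)s_i\bigr)\quad\text{over }0\le a\le M. \tag{6}$$
Let $\phi+\delta$ be the mean of the new values; we call $\delta$ the *step*. Subtracting the old value equations from the new ones and averaging gives
$$\delta=\frac{\bar J+\sum_i(a_i'-a_i)e_{2i}}{1-\bar\mu}, \tag{7}$$
where $\bar J$ is the mean residual and $\bar\mu\in[0,1/4]$ is the mean slope of the new lines.

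**Lemma 4.3** *After a step $\delta$ of level $\ell\le3k$, all residuals lie in $[\delta^2/2,2\delta^2]$, and so have level $\ell+1$.*

*Proof.* The line $q_i'$ supports $Q$ at $\phi$, so it is a convex combination of tangents $T_p$ with $|p-\phi|\le h/2$. (At $\phi=0$ it is $T_0$, because its slope is nonnegative.) On $[0,1/8]$, $Q$ lies below the parabola by at most $h^2/4$. For each such $p$, therefore,
$$(\delta-h/2)^2-h^2/4\le Q(\phi+\delta)-T_p(\phi+\delta)\le(\delta+h/2)^2.$$
Since $\delta\ge4\tau_{3k}\ge4h$, both bounds lie in $[\delta^2/2,2\delta^2]$. Now use (L2). ∎

**Lemma 4.4** *Suppose that $J_i$ has level $\ell$.*

*(i) If $\ell<2i$, then $a_i'=0$.*

*(ii) If $\ell\le\theta_i$, and either $\ell>2i$ or $a_i=0$, then $a_i'=a_i$.*

*(iii) If $\ell>\theta_i$, then $a_i'=\min(a_i+1,M)$. The same holds if $J_i=0$.*

*Proof.* Let $c=\rho_is_i/(1-\rho_i)$. Then $\tau_{\theta_i}\le c\le2\tau_{\theta_i}$ and $c<s_i$. In passing from $a$ to $a+1$, expression (6) strictly increases if $J_i+(a-a_i)s_i<c$. It strictly decreases if the opposite strict inequality holds.

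In case (i), (L1) and (L3) give $J_i\ge16Ms_i$, so (6) decreases from $a=0$ on. In case (ii), $J_i\ge4\tau_{\theta_i}>c$, so (6) decreases from $a_i$ on. If $\ell>2i$, then also $J_i<s_i$, so it increases up to $a_i$. In case (iii), $J_i<c<J_i+s_i$, so it increases up to $a_i+1$ and decreases afterwards. ∎

**Lemma 4.5** *On an MDP with the return maps (4), ordered PI takes at least $M^k$ iterations from the zero policy.*

*Proof.* Initially all residuals are zero, so every digit becomes 1. By (7) and (L3) the first step lies in $[e_2,2e_2]$, and it has level 2.

Suppose that a step $\delta$ of level $2i$ has just been made, with $1\le i\le k$. The run continues in three stages.

*Reset.* The residuals have level $2i+1$, which is at most every $\theta_j$. By Lemma 4.4, digits $i+1,\dots,k$ become zero and the others do not change. By (L3), the numerator of (7) lies in $[\bar J/2,\bar J]$. The step thus lies in $[\delta^2/4,4\delta^2]$ and has level $2i+1$. If all digits now equal $M$, the count is complete. Otherwise let $j$ be the largest index with $a_j<M$. The new residuals have level $2i+2\le\theta_j+1$.

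*Wait.* Suppose the residuals have level at most $\theta_j$. Digits with index at most $j$ do not change, by (ii): each of them either has index at most $i$ or is zero. Digits with index greater than $j$ equal $M$, and so have index at most $i$. They stay at $M$ by (ii) or (iii). By (7), Lemma 4.3 and (L2), the levels of the step and of the residuals both rise by one. This repeats until the residuals have level $\theta_j+1\le3k+1$.

*Advance.* Now digit $j$ increases by one, by (iii). Digits of smaller index stay as they are, because their $\theta$ is at least $\theta_j+1$. Digits of larger index stay at $M$. By (7) and (L3) the step lies in $[e_{2j},2e_{2j}]$, so it has level $2j$, and the three stages begin again.

Read after each reset, the digits therefore count in base $M+1$ from $(1,0,\dots,0)$ to $(M,\dots,M)$. This gives $M(M+1)^{k-1}\ge M^k$ different policies. ∎

**Theorem 4.6** *Fix $k\ge1$.*

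*(a) For all large $W$ there is a terminating MDP with $k$ vertices, with stopping probabilities depending on the edge, on which classic PI takes $\Omega((\log W/\log\log W)^k)$ iterations from a suitable policy.*

*(b) There are terminating MDPs with $k$ bottlenecks, arbitrarily large $n$, and $W=n^{O(1)}$, on which ordered PI takes $\Omega(n^k)$ iterations from a suitable policy. They have at most two edges per vertex and two end-vertices per edge.*

*Proof.* The numerators and denominators of $s_i$, $\rho_i$ and $h$ are polynomial in $M$, and $N=O(\log M)$.

(a) Give $b_i$ an edge for each digit $a$ and each multiple $p$ of $h$ in $[0,1/8]$. It pays $\rho_i^a(as_i-p^2)$. It moves to each of the $k$ vertices with probability $2p\rho_i^a/k$, and to $b_i$ with additional probability $1-\rho_i^a$. Every edge stops with positive probability, and (4) holds with the lines $T_p$. The numbers have $O(M\log M)$ bits, so we may take $M=\Omega(\log W/\log\log W)$ in Lemma 4.5.

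(b) We compute $Q$ by alternately taking maxima and averages, adapting a recursion used in [ABGJ18; KV26]. First let $z$ be a vertex that leads, without reward, to a uniformly random bottleneck. This takes at most $k$ vertices with one edge each. An edge of reward $-p^2$ that moves to $z$ with probability $2p$, and otherwise stops, realizes $T_p(\phi)$.

Put $h_j=2^{-j}/8$. Vertex $u_0$ has edges realizing $T_0$ and $T_{1/8}$, and $v_0$ has one realizing $T_{1/16}$. For $0\le j<N$:

- $u_{j+1}$ chooses between $u_j$ and $v_j$, without reward.
- $v_{j+1}$ pays $h_j^2/16$ and moves to $u_j$ or $v_j$ with probability $1/2$ each.

Let $\phi\in[0,1/8]$, and let $\xi_j$ be its distance from the nearest multiple of $h_j$. We claim that the best values of $u_j$ and $v_j$ are
$$\phi^2-\xi_j^2\qquad\text{and}\qquad\phi^2-(h_j/2-\xi_j)^2.$$
This holds for $j=0$. The induction step follows from $\xi_{j+1}=\min(\xi_j,h_j/2-\xi_j)$ and
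$$\tfrac12\bigl(\xi_j^2+(h_j/2-\xi_j)^2\bigr)=h_j^2/16+(h_j/4-\xi_{j+1})^2.$$
So the lines realized by policies at $u_N$ have envelope $Q$. Their slopes lie in $[0,1/4]$, and they include $T_0=0$.

For the digits, take vertices $b_i=b_{i,0},b_{i,1},\dots,b_{i,M}$. One edge of $b_{i,a}$ pays $as_i$ and moves to $u_N$. If $a<M$, a second edge pays nothing and moves to $b_{i,a+1}$ with probability $\rho_i$ and to $b_i$ otherwise. Let $a_i$ be the first $a$ at which the policy moves to $u_N$. Then (4) holds.

Every cycle meets $B$. From $B$ the process reaches $u_N$ with probability one, and it then stops before returning with probability at least $3/4$. So the MDP is terminating. It has $n=\Theta(M)$ and $W=M^{O(1)}$, and Lemma 4.5 applies. ∎

The exponent in Theorem 3.3 is also sharp, even for $\epsilon=1/2$. In (a) we may take $\log H=O(M\log M)$, by Section 4.1. The optimal $\phi$ is at least $Me_2$, as the policy with all digits $M$ and zero lines shows. By (5), $\phi<Me_2/2$ as long as $a_1\le M/4$. So merely halving the error takes $\Omega((\log H/\log\log H)^k)$ iterations.

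### 4.3 Two-Player Games

In a turn-based game each vertex belongs to Max or to Min. The Hoffman–Karp algorithm evaluates a policy $\sigma$ of Max against Min's best reply, and then improves $\sigma$ as in Section 2.2. In the ordered form, step 3 takes a minimum at Min's vertices. If every pair of policies terminates, the classic form has nondecreasing values and ends at the value of the game [HK66; HMZ13].

With one bottleneck $b$, the value of $b$ under $\sigma$ is the fixed point of a monotone contraction $f_\sigma$. The ordered form picks a policy that maximizes $f_\sigma(x)$ at the current $x$. So here too the value of $b$ is nondecreasing and ends at the value of the game. However, $f_\sigma$ is now concave rather than affine, and (2) is lost. We construct a game in which the best policy at $x$ has a map that turns flat just beyond $x$.

Fix $D\ge2$, and put
$$R=2D+1,\qquad\eta=\frac1{4D},\qquad A_i=R\,2^{D-2-i}\quad(0\le i<D).$$
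We describe the game by its value equations. Each max is a vertex of Max, each min is a vertex of Min, and added constants are rewards. A constant standing alone is an edge that stops.

The game has $R$ *blocks*, numbered $c=0,\dots,R-1$. Block $c$ begins with
$$u_0=b-c/2,\qquad v_0=c/2,$$
$$u_{i+1}=\max(u_i,v_i)-A_i/2,\qquad v_{i+1}=\min(u_i,v_i)+A_i/2.$$
Its second half retraces the first. Put $\hat u_D=u_D$ and $\hat v_D=v_D$. For $w\in\{u,v\}$ and $i=D-1,\dots,0$, put
$$\hat w_i=\max\Bigl(\hat v_{i+1}-A_i/2+\eta,\ \min(\hat u_{i+1}+A_i/2,\ w_i)\Bigr). \tag{8}$$
The blocks are joined by
$$b=\max\Bigl(\tfrac12,\ \tfrac14+(1-2^{-D-2})\min_c\bigl(\hat u_0^{(c)}+c/2\bigr)\Bigr), \tag{9}$$
where the factor is a probability of continuing. Every cycle passes through $b$, so every pair of policies terminates. There are $O(D^2)$ vertices, and $\log W=O(D)$.

Fix a block and give $b$ the value $x$. The equations make every vertex of the block a function of $x$, which we call its *true value*. Put $t_0=x-c$ and $t_{i+1}=|t_i|-A_i$. By induction,
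$$u_i=(x+t_i)/2,\qquad v_i=(x-t_i)/2.$$

A *cell* of the block is an interval $[z-R,z]$ with $z\equiv c\pmod R$. Its *core* is $[z-R+\frac12,z-\frac12]$. For $i<D$ we have $t_i\equiv\pm(x-c)\pmod R$. So $t_i$ has constant sign inside a cell, and $|t_i|\ge1/2$ on the core.

**Lemma 4.7** *For every $x$, the true values satisfy $w_i\le\hat w_i\le w_i+(D-i)\eta$. On the core of a cell $C$, every vertex of Max in the block has a unique best edge, which depends only on $C$. At $\hat w_i$ it is the first edge exactly when $w_i$ is the smaller of $u_i$ and $v_i$.*

*Proof.* Use downward induction on $i$. The inner minimum in (8) equals $w_i$, because $\hat u_{i+1}+A_i/2\ge\max(u_i,v_i)$. The first option in (8) exceeds $\min(u_i,v_i)$ by at least $\eta$ and at most $(D-i)\eta\le1/4$. This proves the bounds. On the core, $u_i-v_i=t_i$ has constant sign and magnitude at least $1/2$, which determines the best edges at $\hat w_i$ and at $u_{i+1}$. ∎

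Call this choice of edges $\sigma_C$.

**Lemma 4.8** *Let $z$ be an integer with $1\le z\le2^D$, and let $C=[z-R,z]$, a cell of block $c=z\bmod R$. If a policy $\sigma$ agrees with $\sigma_C$ on that block, then $b$ has value at most $z+\frac12$ under $\sigma$.*

*Proof.* Start at $\hat u_0$. Let Max follow $\sigma_C$, and let Min always choose $\hat u_{i+1}$ in (8). The play moves from $\hat w_i$ to $\hat v_{i+1}$ when $w_i=v_{i+1}-A_i/2$ on $C$. It moves to $\hat u_{i+1}$ when $w_i=u_{i+1}+A_i/2$ on $C$. It therefore arrives at a vertex $y\in\{u_D,v_D\}$ with total reward at most $\kappa+D\eta$, where the constant $\kappa$ satisfies $u_0=y+\kappa$ on $C$.

From $y$, Min can hold Max to the true value. So for every $x$, the value of $\hat u_0$ under $\sigma$ is at most $y(x)+\kappa+\frac14$.

Both $C$ and the next cell lie in the range $|x-c|\le R\,2^{D-1}=2A_0$. In that range, induction gives $|t_D|\le R/2$. On each cell $t_D$ is affine with slope $\pm1$, and each cell has length $R$, so the slopes on these two cells are opposite. The function $y$ has slope 1 on $C$, as $u_0$ does. Hence it is constant on the next cell.

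At $x=z+\frac12$, the value of $\hat u_0+c/2$ under $\sigma$ is thus at most $z+\frac14$. By (9), $f_\sigma(z+\frac12)\le z+\frac12$. Since $f_\sigma(x)-x$ is decreasing, the fixed point is at most $z+\frac12$. ∎

The classic form needs several iterations to find $\sigma_C$. The cells of the blocks are staggered to give it that time.

**Theorem 4.9** *There are terminating turn-based games with one bottleneck, $O(D^2)$ vertices, $O(D)$-bit numbers and at most one end-vertex per edge, on which both forms of the Hoffman–Karp algorithm take at least $2^D$ iterations from a suitable policy.*

*Proof.* Let $\sigma_t$ be the successive policies and $x^{(t)}$ the values of $b$. Under $\sigma_0$, vertex $b$ stops, so $x^{(0)}=1/2$. In each block, $\sigma_0$ is $\sigma_C$ for the cell whose core contains $1/2$. By Lemma 4.7 the true values satisfy $\hat u_0+c/2\ge x$. So by (9) the final value of $b$ is at least $2^D$.

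Arrange Max's vertices in a block in $2D$ layers:
$$\{u_1\},\dots,\{u_D\},\{\hat u_{D-1},\hat v_{D-1}\},\dots,\{\hat u_0,\hat v_0\}.$$
Suppose that $x^{(t)}$ lies in the core of $C$ and that $\sigma_t$ agrees with $\sigma_C$ on the first $j$ layers. Then the successors of the vertices in the first $j+1$ layers have their true values. By Lemma 4.7, the classic form makes $\sigma_{t+1}$ agree with $\sigma_C$ on those layers. Agreement on the whole block is thus reached after $2D$ iterations in the core, and it is kept while the value stays there. The ordered form reaches it in one iteration.

We show by induction on $z=1,\dots,2^D$ that some $x^{(t)}$ lies in $(z-\frac12,z+\frac12]$. Let $t$ be the last index with $x^{(t)}\le z-\frac12$, and let $C=[z-R,z]$.

If $z\le R$, then $\sigma_0$ agrees with $\sigma_C$, and $x^{(0)},\dots,x^{(t)}$ all lie in the core. If $z>R$, the core contains the $R-1=2D$ preceding intervals, each of which has been visited. So the last $2D$ values up to $x^{(t)}$ lie in the core.

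In both cases $\sigma_{t+1}$ agrees with $\sigma_C$. Lemma 4.8 gives $x^{(t+1)}\le z+\frac12$, which completes the induction. The $2^D$ intervals are disjoint, and the theorem follows. ∎

## 5 Summary and Discussion

The Newton analysis of policy iteration extends to every fixed dimension. Among iterations whose fluxes point in nearly the same direction, the method progresses as it does in one dimension. There are $O(\log^{k-1}H)$ such directions, and the counter of Section 4.2 shows that the resulting exponent $k$ is correct. The argument relies on each policy having an affine return map. A second player removes that property, and then a single bottleneck allows $2^{\Omega(\sqrt n)}$ iterations.

Two gaps remain. First, our bounds fix the exponent but not the exact order: they differ by a factor $(\log\log W)^k$ in Theorem 4.6(a) and $(\log n)^k$ in Theorem 4.6(b). Second, giving the example of Theorem 4.6(a) a common discount factor requires one more vertex, an absorbing one. So for $k$ vertices and a common discount factor, we know only that the exponent lies between $k-1$ and $k$.
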